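# Sum, Product or Square: The Cost of Delays in Stochastic Approximation under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adibi et al. (2024) bound the joint cost of Markovian sampling and delays of at most $\tau$ in stochastic approximation (SA) by the mixing time plus $\tau$. They infer that slowly mixing chains tolerate delays well. Without delays, however, the mixing time can be replaced by the time $H$ that the chain needs to *average*, which may be much shorter. We determine how much of this improvement survives delays. For chains that are aperiodic at a constant rate, such as lazy chains, and for $\tau\le H$, there are three answers. A constant delay costs the **sum** $H+\tau$. Under time-varying delays, the plain SA recursion pays the **product** $H\tau$, up to one logarithm; we construct an instance that is stable under every constant delay up to $\tau$ but diverges when the delay alternates between $0$ and $\tau$. The best possible algorithm pays the **square** $H+\tau^2$; we prove a minimax lower bound and match it, up to constants, with a three-point interpolation scheme.

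## 1 INTRODUCTION

Stochastic approximation seeks a zero of an operator that can only be evaluated with noise. In asynchronous reinforcement learning, the noise comes from a Markov chain and the evaluations arrive late. Adibi et al. (2024) gave finite-time rates for this setting. Their step size and their noise ball are both governed by $\tau_{mix}+\tau_{max}$, the mixing time plus the largest delay. Each term is necessary in the worst case. On this basis they observe that delays shorter than the mixing time have little effect.

That observation compares two upper bounds, and the undelayed bound can be very loose. Consider a task made of episodes of length $H\pm\sqrt H$. Averages along a trajectory are accurate after a few episodes, but the position within an episode remains predictable for about $H^2$ steps. Undelayed SA pays $H$, while the mixing time is of order $H^2$. Can the delayed rates be improved in the same way, and if so, how far?

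The obstacle is *aliasing*. A time-varying delay repeats some samples and skips others. If it does so in step with the chain, noise that would have cancelled over each episode persists until the chain mixes.

### 1.1 Related Works

• *Delayed SA.* We use the model of Adibi et al. (2024). Dal Fabbro et al. (2024) study a multi-agent version, also through the mixing time. With exact or independent evaluations, upper and lower bounds on the iteration count are linear in the delay (Arjevani et al., 2020; Stich and Karimireddy, 2020; Censor and Shehu, 2026).

• *Markovian SA without delays.* Lower bounds linear in the mixing time appear in Nagaraj et al. (2020) and Beznosikov et al. (2023). Upper bounds based on the Poisson equation or on hitting times need no mixing and allow periodic chains (Haque and Maguluri, 2024; Biyikoglu and Srikant, 2026; Peng, 2026). We know of no version of these bounds with delayed updates.

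• *Nearly periodic chains and varying delays.* It is well known that such chains can average quickly and mix slowly (Rosenthal, 2003; Peres and Sousi, 2015). It is also known that varying a delay can change the stability of a deterministic system (Louisell, 1999). The instability constructed here is caused by the sampling process.

### 1.2 Contributions

Let $H$ be the averaging time of the chain and $J$ its aperiodicity time, both defined in Section 2.2. Lazy chains have $J=O(1)$. Let $\tau$ bound the delays, and put $D=\min\{\tau,H\}$. The table lists the quantity that replaces $\tau_{mix}+\tau_{max}$. The lower bounds assume $H\ge CJ$ for a universal constant $C$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Constant delay, plain SA | $H+\tau$ | $H+\tau$ |
| Time-varying delays, plain SA | $H+\tau+JHD$ | $H+\tau+JHD/\log(2H/D)$ |
| Time-varying delays, best algorithm | $H+\tau+JD^2$ | $H+\tau+JD^2$ |

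1. **A Product Law for Plain SA:** We improve the guarantee for the recursion of Adibi et al. (Theorem 2). A divergent example shows that at most a logarithm remains to be gained (Theorem 3).

2. **A Quadratic Minimax Lower Bound:** Every algorithm pays $JD^2$, already for TD(0) with one feature (Theorem 4). Neither delays alone nor Markovian sampling alone produces this term.

3. **An Optimal Algorithm:** Reweighting samples according to their time stamps attains the minimax rate (Theorem 5).

## 2 PROBLEM FORMULATION

### 2.1 SA with Delayed Updates

Let $\{o_t\}$ be a Markov chain on a standard Borel space, with kernel $P$, stationary law $\pi$ and any initial law. The goal is a zero $\theta^*$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}\,g(\theta,o)$.

At time $t$, a *learner* chooses $\theta_t$. It then receives the time stamp $s_t=t-\tau_t$ and the vector $g(\theta_{s_t},o_{s_t})$. It may randomize and store everything it receives. *Plain SA* is the learner
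$$\theta_{t+1}=\theta_t+\alpha\, g(\theta_{s_t},o_{s_t}).\tag{1}$$
We write $r_t=\|\theta_t-\theta^*\|$. The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ refer to universal constants.

### 2.2 Assumptions and Definitions

Adibi et al. assume that the chain is irreducible and aperiodic. We quantify these two properties separately.

**Assumption 1.** For positive integers $H$ and $J$, and for some $h\le H$,
$$\sup_o\Big\|\frac1h\sum_{k<h}P^k(o,\cdot)-\pi\Big\|_{TV}\le\frac14,\qquad \sup_o\big\|P^{J+1}(o,\cdot)-P^J(o,\cdot)\big\|_{TV}\le\frac12 .$$

The remaining assumptions are theirs.

**Assumption 2.** $\bar g(\theta^*)=0$ and $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.

**Assumption 3.** Each $g(\cdot,o)$ is $L$-Lipschitz, with $\|g(\theta,o)\|\le L(\|\theta\|+\sigma)$. Also $\|\theta_0\|,\|\theta^*\|\le\sigma$.

**Assumption 4.** The delays are fixed in advance and satisfy $0\le\tau_t\le\min\{t,\tau\}$, where $\tau\ge1$ is an integer.

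Put $\kappa=L/\mu\ge1$. Let $t_{mix}$ be the least $n\ge1$ with $\sup_o\|P^n(o,\cdot)-\pi\|_{TV}\le1/4$. One can always take $H=O(t_{mix})$ and $J=t_{mix}$. Conversely, Lemma 2 gives $t_{mix}=O(JH^2)$.

**Definition 1.** A scheme with step size $\alpha$ has *cost* $\Lambda=\Lambda(H,J,\tau)$ if, on every instance satisfying Assumptions 1–4 and for all $T\ge0$,
$$\mathbb E\,r_T^2\le\sigma^2\Big(20e^{-2\alpha\mu T}+\frac{\alpha L^2\Lambda}{\mu}\Big)\qquad\text{whenever }\alpha\le\frac{\mu}{L^2\Lambda}.\tag{2}$$

Theorem 2 of Adibi et al. is a bound of the form (2) with $\Lambda=O(\tau_{mix}+\tau)$. Their $\tau_{mix}$ is the time for $\mathbb E\, g(\theta,o_t)$ to come within relative accuracy $\alpha$ of $\bar g(\theta)$.

### 2.3 An Exemplar Chain

For positive integers $R$ and $J$, the *rotor* is the following chain on the circle $\mathbb R/\mathbb Z$:
$$o_{t+1}=o_t+\frac1R+\nu Z_t,\qquad \nu=\frac{2}{R\sqrt J},\qquad Z_t\ \text{i.i.d. } N(0,1).\tag{3}$$
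It models episodes of length about $R$. Its transition density is positive, and its stationary law is uniform. Its first Fourier mode decays as $e^{-2\pi^2\nu^2t}$, so it needs order $JR^2$ steps to mix.

**Lemma 1.** *The rotor satisfies Assumption 1 with this $J$ and any $H\ge256(R+J)$.*

## 3 WARM UP: CONSTANT DELAYS

**Theorem 1.** *For a constant delay $\tau_t=\min\{t,\tau'\}$ with $0\le\tau'\le\tau$, plain SA has cost $O(H+\tau)$.*

**Main Takeaways:** A constant delay shifts the sample sequence without distorting it. Aperiodicity therefore plays no role, as in the undelayed results cited above.

## 4 PLAIN STOCHASTIC APPROXIMATION WITH TIME-VARYING DELAYS

**Theorem 2.** *Plain SA has cost $O(H+\tau+JHD)$.*

**Theorem 3.** *There are universal constants $C$ and $L$ with the following property. Let $H\ge C\max\{\tau,J\}$. Then some instance satisfying Assumptions 1–4 has $\sigma=1$, $\mu=\Theta(\tau/H)$, $g(\theta^*,\cdot)\equiv0$ and delays in $\{0,\tau\}$, and for every step size with*
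$$\frac{C\mu\log(H/\tau)}{L^2\,JH\tau}\le\alpha\le\frac{\mu}{CL^2H},\tag{4}$$
*plain SA satisfies $\liminf_{T\to\infty}T^{-1}\,\mathbb E\log r_T\ge\alpha\mu$. In particular, $\mathbb E\,r_T^2$ grows exponentially.*

**Main Takeaways:** By Theorem 1, every step size in (4) is safe under every constant delay up to $\tau$. The interval (4) is nonempty once $J\tau\ge C^2\log(H/\tau)$. Thus a delay of order $\log H$ can destabilize SA on a chain whose mixing time is of order $H^2$. This is consistent with the theorem of Adibi et al., whose step size is smaller. It shows that slow mixing does not itself protect against delays.

### 4.1 Overview of the Proof Technique

• **Resonance.** We switch the delay between $0$ and $\tau$ within each lap of the rotor. A fraction $\varepsilon\approx\tau/H$ of an oscillating noise then fails to cancel. Its direction stays nearly fixed for about $JH^2$ steps.

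• **Amplification.** This residual noise has mean zero over long times. It creates a drift only if the iterate becomes correlated with it. We pass it through $\log_2(1/\varepsilon)$ coordinates, each of which doubles the previous one. Multiplying the last coordinate by the noise gives an outward drift of order $\varepsilon$.

• **Hiding the amplifier.** A linear amplifier would violate Assumption 2. We let it act only on the direction $\theta/\|\theta\|$. Tangential motion does not affect $\langle\theta,\bar g(\theta)\rangle$.

### 4.2 Auxiliary Lemmas

All our upper bounds follow from two lemmas. For a vector-valued function on the state space, $\|f\|$ denotes the supremum norm.

**Lemma 2.** *Under Assumption 1, $t_{mix}\le2^{16}JH^2$. If $f$ is bounded and $\pi f=0$, then for all $n\ge0$:*

(i) $\|\sum_{k<n}P^kf\|\le2H\|f\|$;

(ii) $\|P^n(I-P)f\|\le4\sqrt{J/(n+1)}\,\|f\|$;

(iii) $\|P^nf\|\le2^{-\lfloor n/t_{mix}\rfloor}\|f\|$.

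**Lemma 3.** *Let $\bar g$ satisfy Assumption 2, let $\lambda\ge1$, and let $\{\mathcal F_k\}$ be a filtration. Consider*
$$x_{k+1}=x_k+\alpha_kG_k(x_{k-d_k}),$$
*where $x_0$ and $0\le d_k\le\min\{k,\lambda\}$ are deterministic and $\|x_0\|,\|\theta^*\|\le\sigma$. Suppose that $G_k$ is $\mathcal F_{k+1}$-measurable and satisfies the Lipschitz and growth bounds of Assumption 3 with constant $75L$. Suppose that the maps*
$$U_{k,n}(\theta)=\sum_{j=k}^{n-1}\mathbb E\big[G_j(\theta)-\bar g(\theta)\,\big|\,\mathcal F_k\big],\qquad k\le n,$$
*satisfy the same bounds with constant $\lambda L$. Then, for a universal $C$:*

(i) *if $\alpha_k\equiv\alpha\le\mu/(CL^2\lambda)$, then $\mathbb E\|x_n-\theta^*\|^2\le\sigma^2(5e^{-2\alpha\mu n}+C\alpha L^2\lambda/\mu)$;*

(ii) *if $\alpha_k=1/(\mu(k+k_0))$ with $k_0=C\kappa^2\lambda$, then $\mathbb E\|x_n-\theta^*\|^2\le5\sigma^2k_0/(n+k_0)$.*

Lemma 2(ii) is a quantitative form of the zero-two law (Foguel, 1976). Lemma 3 combines a perturbed Lyapunov function (Kushner and Yin, 2003) with the boundedness induction of Adibi et al.

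## 5 MINIMAX-OPTIMAL STOCHASTIC APPROXIMATION

A learner that reads the time stamps can try to undo the resonance. Put
$$\Lambda_*=H+\tau+JD^2 .$$

**Theorem 4.** *Let $H\ge512J$, $\tau\ge1$, $0<\mu\le L$, $\sigma>0$ and $T\ge1$. For every learner, there is a scalar affine instance satisfying Assumptions 1–4 on which*
$$\mathbb E\,r_T^2\ge c\,\sigma^2\min\{1,\ \kappa^2\Lambda_*/T\}.$$

The following scheme matches this bound. Let $m=\tau+1$ and $M=5m$.

***Interpolated SA.*** Start at $x_0=\theta_0$. Query $x_k$ at all times in the cell $[kM,(k+1)M)$. Keep the three answers received at times $kM+(2i-1)m-1$, for $i=1,2,3$. Their time stamps are $kM+a_i$, where $(2i-2)m\le a_i<(2i-1)m$. Update
$$x_{k+1}=x_k+\alpha_k\sum_{i=1}^3\beta_i\,g(x_k,o_{kM+a_i}),\qquad \beta_i=\frac1M\sum_{j<M}\ \prod_{l\ne i}\frac{j-a_l}{a_i-a_l}.\tag{5}$$

**Theorem 5.** *With $\alpha_k\equiv M\alpha$, interpolated SA has cost $O(\Lambda_*)$. With $\alpha_k=1/(\mu(k+k_0))$ and $k_0=C\kappa^2\Lambda_*/M$, it satisfies*
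$$\mathbb E\,r_T^2=O\big(\sigma^2\min\{1,\ \kappa^2\Lambda_*/T\}\big).$$

**Corollary 1.** *Let $H\ge CJ$. Any cost of any scheme is $\Omega(\Lambda_*)$, and is $\Omega(H+\tau)$ even if only constant delays are allowed. Any cost of plain SA is $\Omega(H+\tau+JHD/\log(2H/D))$.*

**Discussion and Insights.** Take $J=1$ and $\tau=\sqrt H$. The mixing-time bound can be of order $H^2$. Plain SA pays $H^{3/2}$ up to a logarithm, and interpolated SA pays $H$. In general, a varying delay can be made harmless exactly when $\tau=O(\sqrt{H/J})$.

The weights in (5) average every quadratic polynomial exactly over a cell. The sampling error is then a third difference of the chain's transition probabilities. By Lemma 2(ii) it decays as $n^{-3/2}$, which is summable. Plain SA leaves a first difference, which decays only as $n^{-1/2}$.

The proofs also give (2) with $\Lambda=O(t_{mix}+\tau)$ for both schemes. Finite lazy *reversible* chains have $t_{mix}=O(H)$ (Peres and Sousi, 2015), so for them all three upper bounds reduce to $H+\tau$.

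## 6 CONCLUSIONS AND FUTURE WORK

Irreducibility and aperiodicity have different prices in delayed SA. Aperiodicity matters only when the delay varies, and its minimax price is then quadratic in the delay, up to the averaging time. Several questions remain open.

1. Theorems 2 and 3 differ by a factor $\log(H/\tau)$.

2. The operator in Theorem 3 is nonlinear, has $\kappa=\Theta(H/\tau)$, and uses the fact that Assumption 2 is imposed only at $\theta^*$. For linear operators we prove only the lower bound $\Lambda_*$.

3. Our lower bounds require $H\ge CJ$. In Theorem 4 the learner sees operator values and time stamps, as in (1), but does not see the state.

4. Theorem 4 applies to the delay-adaptive rule of Adibi et al., and its delay sequences have average comparable to their maximum. We do not know whether Theorem 5 holds with the average delay in place of $\tau$.

## References

- Adibi, A., Dal Fabbro, N., Schenato, L., Kulkarni, S., Poor, H. V., Pappas, G. J., Hassani, H., and Mitra, A. (2024). Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling. *AISTATS*. arXiv:2402.11800.
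- Arjevani, Y., Shamir, O., and Srebro, N. (2020). A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*.
- Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. (2023). First order methods with Markovian noise: From acceleration to variational inequalities. arXiv:2305.15938.
- Biyikoglu, Y. A. and Srikant, R. (2026). Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433.
- Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*. Birkhäuser.
- Censor, Y. and Shehu, Y. (2026). Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460.
- Dal Fabbro, N., Adibi, A., Poor, H. V., Kulkarni, S. R., Mitra, A., and Pappas, G. J. (2024). DASA: Delay-adaptive multi-agent stochastic approximation. arXiv:2403.17247.
- Foguel, S. R. (1976). More on the "zero-two" law. *Proc. Amer. Math. Soc.*
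- Haque, S. U. and Maguluri, S. T. (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704.
- Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Louisell, J. (1999). New examples of quenching in delay differential equations having time-varying delay. *European Control Conference*.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.
- Peng, Y. (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets. *J. Theoret. Probab.*
- Rosenthal, J. S. (2003). Asymptotic variance and convergence rates of nearly-periodic Markov chain Monte Carlo algorithms. *J. Amer. Statist. Assoc.*
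- Stich, S. U. and Karimireddy, S. P. (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*.

# SUPPLEMENTARY MATERIALS

## A Proofs of the Theorems

### A.1 Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** The law $P^n(o,\cdot)$ is $N(o+n/R,\,n\nu^2)$ reduced modulo 1. For $n=J$ and $n=J+1$, the means differ by half the smaller standard deviation, and the variances differ by a factor of at most 2. The KL divergence is therefore at most $\frac12(\log2-\frac12+\frac14)<\frac14$. Pinsker's inequality gives the condition on $J$.

Next, consider a block of $R$ consecutive times starting at $k\ge16(R+J)$. By Pinsker's inequality, replacing each variance in the block by $k\nu^2$ changes each law by at most $R/k\le1/16$ in total variation. After this replacement, the average of the $R$ laws has Fourier coefficients only at the frequencies $lR$, $l\in\mathbb Z$, with modulus $e^{-8\pi^2l^2k/J}$. It is thus within $1/16$ of uniform.

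Take $h=256(R+J)$. The first $16(R+J)$ times and one incomplete block make up less than $1/8$ of $[0,h)$. The total distance is at most $1/4$. ∎

**Proof of Lemma 2.** (i) Let $S_n=\sum_{k<n}P^k$ and $A=S_h/h$. On centered functions, $A$ has norm at most $1/2$. Also $S_n(I-A)=(I-P^n)\,h^{-1}\sum_{j<h}S_j$ has norm at most $H$. Hence $\|S_nf\|\le\frac12\|S_nf\|+H\|f\|$.

(ii) The kernels $P^J$ and $P^{J+1}$ overlap in mass at least $1/2$. So there are Markov kernels $K,K_0,K_1$ with $P^J=\frac12(K+K_0)$ and $P^{J+1}=\frac12(K+K_1)$. Averaging the expressions for $P^JP$ and $P^{J+1}$ gives
$$P^{J+1}=\tfrac12KB+\tfrac12K',\qquad B=\tfrac12(I+P),\quad K'=\tfrac12(K_0P+K_1).$$
Since $B$ commutes with $P$,
$$P^{(J+1)k}=\tfrac12KP^{(J+1)(k-1)}B+\tfrac12K'P^{(J+1)(k-1)}.$$
By induction, $P^{(J+1)k}$ is a mixture of operators $QB^N$, with $Q$ Markov and $N\sim\mathrm{Bin}(k,1/2)$.

The absolute values of the coefficients of the polynomial $B^N(I-P)$ sum to twice the largest $\mathrm{Bin}(N,1/2)$ probability. This sum is at most $2/\sqrt{N+1}$. Moreover, $\mathbb E(N+1)^{-1}\le2/(k+1)$. Take $k=\lfloor n/(J+1)\rfloor$, so that $k+1\ge(n+1)/(2J)$, and apply Jensen's inequality.

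Now let $A'=S_{16H}/(16H)$. By (i) and (ii),
$$\|P^nf\|\le\|A'f\|+\|P^n(I-A')f\|\le\Big(\tfrac18+32H\sqrt{J/(n+1)}\Big)\|f\|.$$
Applied to centered indicator functions, this gives $t_{mix}\le2^{16}JH^2$. Part (iii) holds because $P^{t_{mix}}$ has norm at most $1/2$ on centered functions. ∎

**Proof of Lemma 3.** Write $e_k=x_k-\theta^*$. Both step-size rules satisfy
$$\alpha_k\le\frac{\mu}{CL^2\lambda},\qquad \alpha_{k-d_k}\le2\alpha_k,\qquad 0\le\alpha_k-\alpha_{k+1}\le\mu\alpha_k^2 .$$
Both claimed bounds are at most $6\sigma^2$, and they hold at $n=0$. We argue by induction on $n$, so we may assume $\mathbb E\|e_k\|^2\le6\sigma^2$ for $k<n$. For such $k$, in $L^2$,
$$x_{k+1}-x_k=O(\alpha_kL\sigma),\qquad x_k-x_{k-d_k}=O(\alpha_k\lambda L\sigma).$$
Expanding the square and using Assumption 2 gives
$$\mathbb E\|e_{k+1}\|^2\le(1-2\alpha_k\mu)\,\mathbb E\|e_k\|^2+2\alpha_k\,\mathbb E\langle e_k,G_k(x_k)-\bar g(x_k)\rangle+O(\alpha_k^2\lambda L^2\sigma^2).$$

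Let $c_k=\mathbb E\langle e_k,U_{k,n}(x_k)\rangle$. Then $c_n=0$ and $c_k=O(\lambda L\sigma^2)$. Since $x_k$ is $\mathcal F_k$-measurable,
$$\mathbb E\langle e_k,G_k(x_k)-\bar g(x_k)\rangle=c_k-\mathbb E\langle e_k,U_{k+1,n}(x_k)\rangle=c_k-c_{k+1}+O(\alpha_k\lambda L^2\sigma^2).$$
Therefore $V_k=\mathbb E\|e_k\|^2+2\alpha_kc_k$ satisfies
$$V_{k+1}\le(1-2\alpha_k\mu)V_k+C_1\alpha_k^2\lambda L^2\sigma^2 .$$
Here $C_1$ does not depend on $C$, and it absorbs the terms $4\alpha_k^2\mu c_k$ and $2(\alpha_{k+1}-\alpha_k)c_{k+1}$.

For large $C\ge C_1$ we have $V_0\le5\sigma^2$, and $V_n=\mathbb E\|e_n\|^2$. Unrolling the recursion proves (i). For (ii), set $u=k+k_0$ and $A=5\sigma^2k_0$. If $V_k\le A/u$, then $V_{k+1}\le A(u-2)/u^2+A/u^2\le A/(u+1)$. ∎

To verify the hypothesis on $U_{k,n}$, it suffices to bound the corresponding conditional sums of an arbitrary centered $f$ by $\frac\lambda2\|f\|$. One then takes $f=g(\theta,\cdot)-\bar g(\theta)$, and differences of two such functions.

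### A.2 Proofs of Theorems 1 and 2

Apply Lemma 3 with $G_t=g(\cdot,o_{s_t})$, $d_t=\tau_t$ and $\mathcal F_k=\sigma(o_0,\dots,o_k)$. Consider $\sum_{t=k}^{n-1}\mathbb E[f(o_{s_t})\mid\mathcal F_k]$ for a centered $f$ with $\|f\|=1$.

The first $\tau$ terms contribute at most $\tau$. The term with $t=k+\tau+j$, $j\ge0$, equals
$$P^jf(o_k)+P^j(P^{\tau-\tau_t}-I)f(o_k).$$
By Lemma 2(i), the first parts sum to at most $2H$ in norm. For a constant delay, run the argument with $\tau'$ in place of $\tau$. The second parts then vanish, which proves Theorem 1.

In general, the second parts sum to at most $4t_{mix}$ by Lemma 2(iii). We can also split $P^j$ into two halves and apply (ii) to one half and (iii) to the other. This bounds the same sum by
$$\tau\sum_{j\ge0}\|P^j(I-P)f\|\le C\tau\sum_{j\ge0}\sqrt{\frac J{j+1}}\;2^{-j/(2t_{mix})}=O\big(\tau\sqrt{Jt_{mix}}\big).$$
Hence we may take
$$\lambda=O\big(H+\tau+\min\{t_{mix},\tau\sqrt{Jt_{mix}}\}\big)=O(H+\tau+JHD).\qquad∎$$

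### A.3 Proof of Theorem 3

In this proof, the constants in $O(\cdot)$ do not depend on the constant $C$ of the theorem. Write $\mathsf e(x)=e^{2\pi ix}$.

**Step 1: The chain and the delays.** Let $R$ be the largest even integer not exceeding $H/512$. Use the rotor (3) with $o_0=0$; Lemma 1 gives Assumption 1. Thus $o_t=t/R+\phi_t$, where $\phi_t=\nu\sum_{j<t}Z_j$.

Call $[kR,(k+1)R)$ lap $k$. Set $\tau_t=0$ in the first half of each lap and $\tau_t=\tau$ in the second half. Since $\tau\le R/2$, the times $s_t$ and $t$ lie in the same lap. Define
$$\chi=\frac1R\sum_{t<R}\mathsf e(s_t/R),\qquad \varepsilon=|\chi|=\frac{2\sin(\pi\tau/R)}{R\sin(\pi/R)}\in\Big[\frac\tau R,\frac{\pi\tau}R\Big].$$
Let $\mu=\varepsilon/64$. Choose $N$ so that $\frac1{16}<2^{N-4}\varepsilon\le\frac18$. For large $C$ we have $2\le N=O(\log(H/\tau))$.

**Step 2: The operator.** The parameter lies in $\mathbb R\times\mathbb C^N$, viewed as a real Euclidean space. Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $\varepsilon$ about $0$. For $v\in\mathbb C^N$, define $F(v,o)\in\mathbb C^N$ by
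$$F_1=-v_1+\tfrac18\mathsf e(o),\qquad F_2=-v_2+\tfrac14\Pi(8v_1),\qquad F_j=-v_j+2v_{j-1}\quad(3\le j\le N).$$
Put $\psi(v,o)=\mathrm{Re}\big(\overline{\mathsf e(o)}\,v_N\big)$. Let $\zeta$ equal 1 on $[0,\frac12]$, equal 0 on $[\frac34,1]$, and be linear in between.

For $\theta\ne0$, write $\theta=ru$ with $r=\|\theta\|$ and $u=(u^0,v)$. Set $g(0,o)=0$ and
$$g(\theta,o)=-\mu\theta+r\,\zeta(\|v\|)\Big[\Big(-\frac{\langle v,F(v,o)\rangle}{u^0},\ F(v,o)\Big)+\psi(v,o)\,u\Big],$$
where the second term is zero wherever $\zeta$ vanishes.

The map $F(\cdot,o)$ is 3-Lipschitz for every $N$, and $|u^0|\ge\sqrt7/4$ wherever $\zeta\neq0$. So $g(\cdot,o)$ is the homogeneous extension of a bounded Lipschitz map on the unit sphere, with universal bounds. This gives Assumption 3 with a universal $L$.

The first vector in the bracket is orthogonal to $u$, and $\psi(v,\cdot)$ has mean zero. Hence $\langle\theta,\bar g(\theta)\rangle=-\mu\|\theta\|^2$, which is Assumption 2 with $\theta^*=0$. Take $\theta_0=(1,0)$.

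Define $\eta=\alpha R/\varepsilon+\nu\sqrt{N/\alpha}$. By (4), $\eta=O(C^{-1/2})$, so $\eta$ is as small as we wish. In particular,
$$\nu^2\le\alpha,\qquad \alpha\tau\le\alpha R\le\eta\varepsilon.\tag{6}$$

**Step 3: Polar coordinates.** We claim that $\|\theta_{t+1}-\theta_t\|\le2\alpha Lr_t$ for all $t$. If this holds before time $t$, then $r_j\le(1-2\alpha L)^{-\tau}r_t\le2r_t$ for $s_t\le j\le t$. Since $\|g(\theta,o)\|\le L\|\theta\|$, the claim follows at time $t$.

It also follows that $r_t>0$ and $\|\theta_t-\theta_{s_t}\|\le4\alpha L\tau r_t$. Hence
$$\theta_{t+1}=\theta_t+\alpha g(\theta_t,o_{s_t})+O(\alpha^2\tau r_t).$$
The maps $\theta\mapsto v$ and $\theta\mapsto\log r$ have first and second derivatives of norm $O(1/r)$ and $O(1/r^2)$. Write $v(t)$ for the value of $v$ at $\theta_t$. As long as $\|v(t)\|\le\frac12$,
$$v(t+1)=v(t)+\alpha F(v(t),o_{s_t})+O(\alpha^2\tau),\tag{7}$$
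$$\log r_{t+1}=\log r_t-\alpha\mu+\alpha\psi(v(t),o_{s_t})+O(\alpha^2\tau).\tag{8}$$

Rescale by $w_j=2^{4-j}v_j$. Then (7) reads
$$w_j(t+1)=(1-\alpha)w_j(t)+\alpha I_j(t)+O(2^{-j}\alpha^2\tau).$$
The inputs are $I_1=\mathsf e(o_{s_t})$, $I_2=\Pi(w_1)$, and $I_j=w_{j-1}$ for $j\ge3$. Each stage is nonexpansive in the supremum norm over time, and adds an error $O(2^{-j}\alpha\tau)$.

By (6), we get $|w_1|\le2$, and $|w_j|\le\varepsilon+O(\alpha\tau)\le2\varepsilon$ for $j\ge2$. Therefore
$$\|v(t+1)\|^2\le\tfrac1{16}+\tfrac1{16}\cdot\tfrac43<\tfrac14 .$$
By induction, (7) and (8) hold for all $t$, on every sample path.

Let $b_t=0$ for $t\le0$, and $b_{t+1}=(1-\alpha)b_t+\alpha\,\mathsf e(o_{s_t})$ for $t\ge0$. The same error estimate gives
$$w_N(t)=\sum_{k\ge0}p_k\,\Pi(b_{t-k})+O(\alpha\tau).\tag{9}$$
Here $(p_k)$ is the law of a sum of $N-1$ independent geometric variables, each of mean $1/\alpha$.

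**Step 4: The last coordinate tracks the phase.** Let $z_t=\chi\,\mathsf e(\phi_t)$. Then $|z_t|=\varepsilon$ and
$$\mathbb E|z_t-z_{t'}|\le2\pi\varepsilon\nu\sqrt{|t-t'|}.\tag{10}$$
Let $X_k$ be the average of $\mathsf e(o_{s_t})$ over lap $k$, and let $\mathcal F_t=\sigma(\phi_0,\dots,\phi_t)$. The increments of $\phi$ are independent centered Gaussians, so
$$\mathbb E[X_k\mid\mathcal F_{kR}]=z_{kR}+O(\nu^2R),\qquad \mathbb E|X_k-z_{kR}|^2\le4\pi^2\nu^2R.\tag{11}$$

Let $\rho=1-(1-\alpha)^R\in[\alpha R/2,\alpha R]$. The weights $\alpha(1-\alpha)^i$, $0\le i<R$, are within $\alpha^2R$ of their mean $\rho/R$. Thus
$$b_{kR}=\sum_{j<k}\rho(1-\rho)^{k-1-j}X_j+O(\alpha R).$$
We compare this with $z_{kR}$ in three steps.

- The variables $X_j-\mathbb E[X_j\mid\mathcal F_{jR}]$ are orthogonal. Their weighted sum has $L^2$ norm $O(\sqrt{\rho\nu^2R})=O(\alpha R)$.
- Replacing each conditional mean by $z_{jR}$ costs $O(\nu^2R)=O(\alpha R)$.
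- By (10) and Jensen's inequality, replacing each $z_{jR}$ by $z_{kR}$ costs $O(\varepsilon\nu/\sqrt\alpha)$ in $L^1$.

The total weight tends to 1 as $k\to\infty$. Within a lap, $b_t$ changes by $O(\alpha R)$, and $z_t$ changes by $O(\varepsilon\nu/\sqrt\alpha)$ in $L^1$. By (6) and the definition of $\eta$,
$$\limsup_{t\to\infty}\mathbb E|b_t-z_t|=O(\eta\varepsilon).$$
The map $\Pi$ is nonexpansive and fixes $z_t$. So (9) and (10) give
$$\limsup_{t\to\infty}\mathbb E|w_N(t)-z_t|\le O(\eta\varepsilon)+2\pi\varepsilon\nu\sqrt{N/\alpha}=O(\eta\varepsilon).\tag{12}$$

**Step 5: Growth.** During a lap, $v_N=2^{N-4}w_N$ changes by $O(\alpha R)$. Summing (8) over lap $k$ gives
$$\frac{\log r_{(k+1)R}-\log r_{kR}}{\alpha R}=-\mu+2^{N-4}\,\mathrm{Re}\big(\overline{X_k}\,w_N(kR)\big)+O(\eta\varepsilon).$$
The variable $w_N(kR)$ is $\mathcal F_{kR}$-measurable and has modulus at most $2\varepsilon$. By (11) and (12), for all large $k$,
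$$\mathbb E\,\mathrm{Re}\big(\overline{X_k}\,w_N(kR)\big)=\varepsilon^2(1+O(\eta)).$$
The expected increment of $\log r$ over such a lap is therefore at least
$$\alpha R\big(-\mu+\varepsilon/16-O(\eta\varepsilon)\big)\ge\alpha R\mu .$$
The one-step increments of $\log r_t$ are bounded, so $\liminf_T T^{-1}\mathbb E\log r_T\ge\alpha\mu$. Finally, $\mathbb E\,r_T^2\ge\exp(2\,\mathbb E\log r_T)$ by Jensen's inequality. ∎

### A.4 Proof of Theorem 4 and a Related Lemma

The lemma says that the sign of a Brownian motion on the circle reveals the length of an arc only at a bounded rate. Let $f_\ell=1$ on $[0,\ell)$ and $f_\ell=-1$ on $[\ell,1)$.

**Lemma 4.** *Let $W$ be a standard Brownian motion on $\mathbb R/\mathbb Z$ started at $0$. Let $0<\delta\le1/5$, and fix finitely many times $u_i\in[0,U]$. The laws of $(f_\ell(W_{u_i}))_i$ for $\ell=1/2$ and $\ell=(1+\delta)/2$ are within $\frac1{10}+C\delta\sqrt{1+U}$ in total variation.*

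**Proof.** Cut the path into cycles, each starting at an endpoint of the arc and having two stages.

The first stage ends when the path is at distance $a=1/8$ from that endpoint. Record the whole displacement path, with the direction into the arc counted as positive. This is a Brownian motion stopped at $\pm a$, whose law does not depend on $\ell$.

The second stage ends when the path next hits an endpoint. Record only its duration. According to the sign at the end of the first stage, this duration has density $p_\ell$ or $p_{1-\ell}$. Here $p_\ell$ is the density of the exit time from $(0,\ell)$ starting at $a$.

By the strong Markov property, the records of the cycles are i.i.d. Almost surely they determine all the values $f_\ell(W_{u_i})$, by a rule that does not depend on $\ell$.

The density $p_\ell(t)$ is strictly positive for $t>0$ and has the classical expansions (Borodin and Salminen, 2002)
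$$p_\ell(t)=\sum_{k\in\mathbb Z}\big[q_t(a+2k\ell)+q_t(\ell-a+2k\ell)\big]=\frac{2\pi}{\ell^2}\sum_{k=1,3,5,\dots}k\sin\frac{k\pi a}\ell\;e^{-k^2\pi^2t/(2\ell^2)},$$
where $q_t(x)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. We bound $\partial_\ell\log p_\ell(t)$ uniformly for $\ell\in[2/5,3/5]$.

- As $t\to0$, the first series is dominated by $q_t(a)$, which does not depend on $\ell$. All other arguments have modulus at least $2a$. So the derivative tends to 0.
- As $t\to\infty$, the second series is dominated by its term $k=1$. So the derivative is $O(t)$.
- On compact intervals of $t$, it is bounded by continuity.

Hence $|\partial_\ell\log p_\ell(t)|\le C(1+t)$, and the Fisher information of $p_\ell$ is uniformly bounded. The squared Hellinger distance between the two laws of one record is therefore $O(\delta^2)$. So the first $n$ records can be coupled to agree except with probability $O(\delta\sqrt n)$.

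The first-stage durations have mean $a^2$ and finite variance. By Chebyshev's inequality, $n=\lceil C(1+U)\rceil$ cycles cover $[0,U]$ with probability at least $9/10$. ∎

**Proof of Theorem 4.** We use operators
$$g(\theta,o)=-\mu\theta+L\sigma f(o),\qquad f(o)\in\{-1,1\}.$$
For $L=1$ and $\mu=1-\gamma$, this is TD(0) with a constant feature and reward $\sigma f$. The root is $\theta^*=\kappa\sigma\,\pi f$. Assumptions 2 and 3 hold if $|\pi f|\le1/\kappa$. Any learner's output is a randomized function of the bits $f(o_{s_t})$, $t<T$.

For $\Lambda=H+\tau$ and for $\Lambda=JD^2$, we construct two instances with a common delay sequence and with $\pi f\in\{0,\delta\}$. Their bit sequences will be within
$$\tfrac1{10}+C\delta\sqrt{1+T/\Lambda}\tag{13}$$
in total variation. Take $\delta=c\min\{1/\kappa,\sqrt{\Lambda/T}\}$, so that (13) is at most $1/2$. Le Cam's two-point bound then gives $\mathbb E\,r_T^2\ge(\kappa\sigma\delta)^2/16$ on one of the two instances. The larger of the two values of $\Lambda$ yields the theorem.

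*The case $\Lambda=H+\tau$.* Let $f(o)=o$ on $\{-1,1\}$, and let $\pi$ have mean $0$ or $\delta$. Start from $\pi$, and at each step redraw the state from $\pi$ with probability $q=4/H$. Assumption 1 holds because $H^{-1}\sum_k(1-q)^k\le1/4$ and $\|P^2(o,\cdot)-P(o,\cdot)\|_{TV}\le q$.

Use the delays $\tau_t=t\bmod(\tau+1)$. Condition on the redraw times, whose law does not depend on $\delta$. The learner then sees $n$ independent draws from $\pi$, where
$$\mathbb E\,n\le1+\min\{T/\tau,\ 4T/H\}.$$
The KL divergence is $O(\delta^2\,\mathbb E\,n)$, and Pinsker's inequality gives (13).

*The case $\Lambda=JD^2$.* Use the rotor with $o_0=0$ and $R=\min\{\tau,\lfloor H/512\rfloor\}\ge D/1024$. Lemma 1 gives Assumption 1. Use the delays $\tau_t=t\bmod R$, and let $f$ be $f_{1/2}$ or $f_{(1+\delta)/2}$.

Only samples taken at multiples of $R$ are delivered. At those times the rotation cancels, so $(o_{kR})_k$ has the law of $(W_{kR\nu^2})_k$. Lemma 4 with $U=T\nu^2=4T/(JR^2)$ gives (13). ∎

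### A.5 Proof of Theorem 5

The nodes $a_i$ lie in $[0,5m)$ and are more than $m$ apart. Hence $\sum_i|\beta_i|\le75$. By Lagrange interpolation,
$$\sum_i\beta_i\,q(a_i)=\frac1M\sum_{j<M}q(j)$$
for every polynomial $q$ of degree at most 2. In particular, $\sum_i\beta_i=1$.

Newton's formula gives
$$P^j=\sum_{l=0}^2\binom jl(P-I)^l+(P-I)^3\sum_{l=0}^{j-3}\binom{j-1-l}2P^l .$$
The coefficients of the last sum add up to $\binom j3$. The terms of the first sum are polynomials in $j$ of degree at most 2. So the error operator of cell $k$ satisfies
$$E_k:=\sum_i\beta_iP^{a_i}-\frac1M\sum_{j<M}P^j=(P-I)^3Q_k(P),$$
where $Q_k$ is a polynomial whose coefficients have absolute sum $O(M^3)$. Also $\|E_k\|\le76$.

Apply Lemma 3 with $G_k=\sum_i\beta_i\,g(\cdot,o_{kM+a_i})$, $d_k=0$ and $\mathcal F_k=\sigma(o_0,\dots,o_{kM})$. For a centered $f$ with $\|f\|=1$, the conditional sum to be bounded is
$$\frac1M\sum_{j<(n-k)M}P^jf(o_{kM})+\sum_{j<n-k}P^{jM}E_{k+j}f(o_{kM}).$$
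The first sum has norm at most $2H/M$ by Lemma 2(i).

Three applications of Lemma 2(ii) show that $P^{jM}(P-I)^3$ has norm $O((J/(jM))^{3/2})$ on centered functions, for $j\ge1$. Together with Lemma 2(iii), this bounds term $j$ of the second sum by
$$C\min\big\{(JM/j)^{3/2},\ 2^{-\lfloor jM/t_{mix}\rfloor}\big\}.$$
These bounds sum to $O(\min\{JM,\ 1+t_{mix}/M\})$. So we may take
$$\lambda=O\Big(\frac{H+M+\min\{JM^2,t_{mix}\}}{M}\Big)=O(\Lambda_*/M).$$

Both claims now follow from Lemma 3 with $n=\lfloor T/M\rfloor$. For the first we use $e^{2\alpha\mu M}\le2$, and for the second $n+k_0\ge T/M$. ∎

### A.6 Proof of Corollary 1

Suppose that a scheme has cost $\Lambda$. Let $c\le1$ be the constant of Theorem 4. Take $\mu=L=1$, $T=\Lambda_*$ and $\alpha=c/(2\Lambda)$. Theorem 4 and (2) give
$$c\le20e^{-c\Lambda_*/\Lambda}+c/2,$$
so $\Lambda=\Omega(\Lambda_*)$.

Under the constant delay $\tau$, take $T=H+\tau$. Only $o_0,\dots,o_{H-1}$ are delivered, so the two-state instances of Section A.4 have $\mathbb E\,n\le5$. The error is again $\Omega(\sigma^2)$, and the same argument gives $\Lambda=\Omega(H+\tau)$.

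For plain SA it remains to obtain the product term. Let $C$ be the constant of Theorem 3.

- If $\tau>H/C$, then $JHD=O(JD^2)=O(\Lambda_*)$.
- If $\tau\le H/C$ and the interval (4) is empty, then $JH\tau/\log(H/\tau)=O(H)=O(\Lambda_*)$.
- Otherwise, plain SA diverges at the left endpoint of (4). That step size must then exceed $\mu/(L^2\Lambda)$, which gives $\Lambda\ge JH\tau/(C\log(H/\tau))$. ∎
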